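# Infinite Horizon Reach-Avoid Zero-Sum Games via Time Discretization: When the Error Is First Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning methods for reach-avoid games replace a differential game by a discrete-time game with step $h$. When the control and the disturbance are coupled in the dynamics, the known error bounds are of order $\sqrt h$. We consider bounded Lipschitz dynamics and costs, with a discount rate no smaller than the Lipschitz constant of the dynamics. We prove that the discounted infinite-horizon reach-avoid value has error $O(h)$ whenever the control set is finite. No convexity, smoothness, separation or Isaacs condition is needed. This follows from a geometric criterion: the convexified velocity sets that the controls leave to the disturbance are Minkowski summands of a common convex set, bounded and Lipschitz in the state. For a compact family of smooth convex shapes, the criterion is also necessary for first-order convergence of all games built from translates of these shapes. For normalized planar games with at most $N\ge5$ controls, the worst-case error has exact order $\min\{Nh,\sqrt h\}$. Finally, under the criterion, we obtain a sampled-data controller within $O(h)$ of the continuous-time value and a monotone grid scheme of order $2/3$.

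## I. Introduction

Many safety-critical tasks ask a controller to bring a system to a target while respecting constraints under an adversarial disturbance. Hamilton-Jacobi (HJ) analysis models this as a reach-avoid differential game [2]. Reinforcement learning methods for such problems work in discrete time [3], [4].

Li, Lee, Sojoudi and Tomlin [1] introduced a discounted value function for the discrete-time game (see also [5]). Its Bellman backup is a contraction, and its sign gives the reach-avoid set exactly. It is Lipschitz when the discount outweighs the expansion of the dynamics. Their experiments apply it to Euler discretizations in which each player has two actions.

This exactness concerns the discretized game. In the differential game, the controller may switch arbitrarily fast, and the disturbance may vary between samples. The two effects have opposite signs, so the discrete value need not bound the true one from either side. To draw conclusions about the physical system, one must know the size of the gap.

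Existing estimates are of two kinds. For general games, whose Hamiltonians are nonconvex, viscosity methods [6]–[8] and extremal aiming [9] give order $\sqrt h$. First order is known under additional structure:

- for one player, by semiconcavity [10], [11], or by Sandberg's theorem on nonconvex differential inclusions [12];
- for two players with separated dynamics $f_1(x,u)+f_2(x,d)$ on a finite horizon, by Bokanowski and Warin [13].

Separation excludes uncertain actuator gains, steering errors, and other disturbances whose effect depends on the control. To our knowledge, no general first-order estimate was available for such games, even with two actions per player.

We make three contributions. They assume bounded Lipschitz data and the Lipschitz condition of [1] for every step size.

1. We prove first-order convergence under a *sliding condition* on the velocity sets. It holds for every game with finitely many controls, and for several classes with a continuum of controls. If both action sets are finite, the constant does not depend on the state dimension.
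2. We show that the condition is necessary, in the sense of Theorem 3, for smooth velocity sets. We also find the exact worst-case rate of planar games in terms of the size of the control set.
3. Under the sliding condition, we turn the optimal discrete policy into a sampled-data controller that loses $O(h)$ against every measurable disturbance. We also obtain a monotone grid scheme of order $2/3$, where the classical estimates give $1/2$.

The proof compares trajectories rather than solutions of HJ equations, so it also covers finite-horizon Lipschitz payoffs. Its main step rewrites a coupled game as a separated one with a nonconvex control set. The other ingredients have earlier sources. Shifting one player's move by a step is the natural device for separated games, as in [13]. Rounding relaxed velocities through Carathéodory's theorem goes back to [12], and Lemma 2 is Blackwell's approachability argument [14]. Sums of the available move sets appear in Bárány's work on balancing games [15]. Our lower bounds develop the game of Spencer [16] and of Kohn and Serfaty [17].

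Section II states the problem. Sections III–V contain the results, whose proofs are in the Appendix. Section VI gives examples and Section VII concludes.

## II. Problem Formulation

Let $\mathcal U$ and $\mathcal D$ be nonempty compact subsets of Euclidean spaces. Let $f:\mathbb R^n\times\mathcal U\times\mathcal D\to\mathbb R^n$ be continuous, bounded in norm by $M>0$, and $L$-Lipschitz in the state, with $L>0$. We compare the system
$$\dot y(t)=f(y(t),u(t),d(t)),\qquad y(0)=x,\tag{1}$$
driven by measurable inputs, with its Euler discretization
$$x_{k+1}=x_k+hf(x_k,u_k,d_k),\qquad x_0=x.\tag{2}$$
The target set is $\{r>0\}$ and the constraint set is $\{c>0\}$. The functions $r$ and $c$ are $L_0$-Lipschitz and bounded in absolute value by $M_0$. These assumptions hold throughout.

**Definition 1 (Non-anticipative strategy [18]).** A map $\phi$ from measurable controls to measurable disturbances is non-anticipative if, for every $t$, controls that agree almost everywhere on $[0,t]$ have images that agree almost everywhere on $[0,t]$. A map $\phi_h$ between sequences is non-anticipative if $d_k$ depends only on $u_0,\dots,u_k$.

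All strategies below are non-anticipative. Fix a discount rate $\beta>0$ and put $\gamma=e^{-\beta h}$. The payoffs are
$$J(y)=\sup_{t\ge0}\min\Big\{e^{-\beta t}r(y(t)),\ \min_{s\le t}e^{-\beta s}c(y(s))\Big\},$$
$$J_h(\mathbf x)=\sup_{k\ge0}\min\Big\{\gamma^kr(x_k),\ \min_{j\le k}\gamma^jc(x_j)\Big\},$$
and the values are
$$V(x)=\inf_\phi\sup_{u(\cdot)}J,\qquad V_h(x)=\inf_{\phi_h}\sup_{\mathbf u}J_h .$$
If $V(x)>0$, then against every strategy some control reaches the target safely from $x$. The function $V_h$ is the value function of [1]. By [1, Theorem 2], it is the unique bounded fixed point of the sup-norm $\gamma$-contraction
$$B_h[W](x)=\min\Big\{c(x),\max\big\{r(x),\ \gamma\sup_u\inf_dW(x+hf(x,u,d))\big\}\Big\}.$$
For (2), the Lipschitz condition of [1] reads $\gamma(1+Lh)<1$. It holds for all $h>0$ exactly when $\beta\ge L$.

**Problem 1.** Determine when $\|V_h-V\|_\infty=O(h)$. In that case, construct a controller for (1) that acts only at the times $kh$ and guarantees the payoff $V-O(h)$.

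We write $\mathbb B$ for the closed unit ball, $\mathbb S$ for the unit sphere, and $\sigma_K(p)=\max_{v\in K}\langle p,v\rangle$ for the support function of $K$. Sums of sets are Minkowski sums, and distances between compact sets are Hausdorff distances.

## III. A Geometric Condition for First-Order Accuracy

Once the control $u$ is chosen, the disturbance can produce on average any velocity in
$$K(x,u):=\operatorname{co}f(x,u,\mathcal D).$$
A compact convex set $K$ is a *summand* of a compact convex set $S$ if $S=K+A$ for some compact convex $A$. Equivalently, $\sigma_S-\sigma_K$ is convex. Geometrically, $K$ slides freely inside $S$ [20, Sec. 3.2]. The property is unchanged by translating $K$.

**Definition 2 (Sliding condition).** The game satisfies the sliding condition with constant $\kappa\ge1$ if there are compact convex sets $S(x)\subseteq\kappa M\mathbb B$, $\kappa L$-Lipschitz in $x$, such that $K(x,u)$ is a summand of $S(x)$ for all $x$ and $u$.

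**Proposition 1.** *The sliding condition holds in each of the following cases.*

*(a) $\mathcal U$ is finite. One may take $\kappa=|\mathcal U|$.*

*(b) $\mathcal D=\prod_{i=1}^m\mathcal D_i$ and $f=a(x,u)+\sum_i\lambda_i(x,u)g_i(x,d_i)$. Here the scalars satisfy $|\lambda_i|\le1$, and the $g_i$ are continuous, bounded and uniformly Lipschitz in $x$.*

*(c) $\mathcal D$ is a Euclidean unit ball and $f=a(x,u)+G(x,u)d$, where $s_0^2I\preceq GG^\top\preceq s_1^2I$ for constants $s_0,s_1>0$.*

Case (b) contains separated dynamics, with no convexity assumption.

Put
$$\nu:=\min\{n,\ \max(|\mathcal U|,|\mathcal D|)-1\},$$
so that $\nu=n$ if either action set is infinite. Call trajectories $y$ and $\mathbf x$ *$\delta$-close* if
$$|y(t)-x_{\lfloor t/h\rfloor}|\le\delta e^{Lt}\qquad\text{for all }t\ge0 .$$

**Theorem 1 (Transfer of strategies).** *Assume the sliding condition and let $\delta=9(\nu+1)\kappa Mh$. Fix an initial state.*

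*(a) For every discrete strategy $\phi_h$ there is a continuous-time strategy $\phi$ such that every trajectory played against $\phi$ is $\delta$-close to one played against $\phi_h$.*

*(b) For every continuous-time strategy $\phi$ there is a discrete strategy $\phi_h$ such that every trajectory played against $\phi_h$ is $\delta$-close to one played against $\phi$.*

*Without the sliding condition, both statements hold with $\delta=2M\sqrt{h/L}+Mh$.*

The last statement is the classical rate, included for comparison. To see why summands help, suppress the state and write $S=K(u)+A(u)$. Every velocity in $K(u)$ has the form $b-a$, with $b\in S$ and $a\in A(u)$. We may therefore let the disturbance choose $b$ and the controller choose $a$. These choices enter additively, so the errors caused by delaying them telescope.

**Theorem 2 (Error of the value).** *Let $\delta$ be as in Theorem 1 and let $\alpha=\min\{1,\beta/L\}$. Then*
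$$\|V_h-V\|_\infty\le(2M_0)^{1-\alpha}(L_0\delta)^\alpha+\beta M_0h .$$
*In particular, if the sliding condition holds and $\beta\ge L$, then*
$$\|V_h-V\|_\infty\le C_*h,\qquad C_*:=9(\nu+1)\kappa ML_0+\beta M_0.\tag{3}$$

**Remark 1.** Theorem 1 does not involve the payoff. Consider any payoff that is 1-Lipschitz in the supremum norm of paths on $[0,T]$, and interpolate discrete trajectories as step functions. The two values then differ by at most $\delta e^{LT}$. For a bounded Lipschitz terminal payoff, the continuous-time value is the viscosity solution of
$$v_t+\max_u\min_d\langle f(x,u,d),\nabla v\rangle=0$$
by [19]. Hence the Euler scheme for this Isaacs equation has first order whenever $\mathcal U$ is finite.

The restriction on the discount in (3) cannot be removed.

**Proposition 2.** *For all $0<\beta<L$ there is a scalar game with $|\mathcal U|=|\mathcal D|=2$ for which $\liminf_{h\to0}h^{-\beta/L}|V_h(0)-V(0)|>0$.*

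## IV. Necessity and Exact Rates

We first fix the shapes of the velocity sets and let their positions vary. A convex body is *smooth* if it has nonempty interior and a unique outer unit normal at each boundary point.

**Theorem 3 (Characterization).** *Let $n\ge2$, let $\Psi$ be a nonempty compact subset of a Euclidean space, and let $g:\Psi\times\mathcal D\to\mathbb R^n$ be continuous. Suppose that every $K_\psi:=\operatorname{co}g(\psi,\mathcal D)$ is smooth. The following are equivalent.*

*(a) All the $K_\psi$ are summands of one compact convex set.*

*(b) Every game with $\beta\ge L$ in which each $K(x,u)$ is a translate of some $K_\psi$ satisfies $\|V_h-V\|_\infty=O(h)$.*

*If (a) fails, there is one such game, with state-independent dynamics, for which $|V_h(0)-V(0)|/h\to\infty$.*

**Remark 2.** Adding $\varepsilon\mathbb B$ to every $K_\psi$ makes it smooth and does not affect (a). Thus, for arbitrary shapes, (a) characterizes first-order convergence in the presence of an arbitrarily small additional isotropic disturbance.

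We next fix the control set and let the dynamics vary. Call a game *normalized* if $n=2$ and the standing assumptions hold with $M=L=M_0=L_0=\beta=1$. Let $N(\varepsilon)$ be the largest size of a subset of $\mathcal U$ whose points are pairwise at least $\varepsilon$ apart.

**Theorem 4 (Exact worst-case rates).**

*(a) Let $N\ge5$ and $0<h\le1$. The supremum of $\|V_h-V\|_\infty$ over normalized games with $|\mathcal U|\le N$ lies between two positive absolute constants times $\min\{Nh,\sqrt h\}$.*

*(b) Let $\mathcal U\subseteq[0,1]$ be compact and infinite. For all small $h$, the supremum over normalized games on $\mathcal U$ whose dynamics are 1-Lipschitz in $u$ lies between two positive constants, depending on $\mathcal U$, times*
$$\omega(h):=\inf_{\varepsilon>0}\big(\varepsilon+hN(\varepsilon)\big).$$

*(c) For a compact $\mathcal U$ in any Euclidean space, the supremum in (b) is $O(h)$ if and only if $\mathcal U$ is finite.*

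## V. A Sampled-Data Controller and a Grid Scheme

In this section we assume the sliding condition and $\beta\ge L$.

A policy computed for (2) has only faced disturbances that are constant over each step. Algorithm 1 therefore runs it on an internal copy of (2). The algorithm explains each observed displacement by one admissible disturbance and carries the remainder forward. It uses the model and the sampled states, but it does not observe $d(\cdot)$.

> **Algorithm 1: Sampled-Data Reach-Avoid Control**
>
> Set $x_0=y(0)$ and choose $s_0\in\nu S(x_0)$. For $k=0,1,\dots$:
>
> 1. Choose $u_k\in\arg\max_u\min_dV_h(x_k+hf(x_k,u,d))$ and hold it on $[kh,(k+1)h)$.
> 2. Let $w_k$ be the point of $K(x_k,u_k)$ nearest to $\big(y((k+1)h)-y(kh)\big)/h$.
> 3. Choose $d_k\in\mathcal D$ such that $s_k':=s_k+w_k-f(x_k,u_k,d_k)\in\nu S(x_k)$.
> 4. Set $x_{k+1}=x_k+hf(x_k,u_k,d_k)$. Let $s_{k+1}$ be the point of $\nu S(x_{k+1})$ nearest to $s_k'$.

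**Theorem 5.** *Assume the sliding condition and $\beta\ge L$. Every step of Algorithm 1 can be carried out. For every measurable disturbance,*
$$J(y)\ge V_h(y(0))-C_*h\ge V(y(0))-2C_*h .$$
*In particular, the system reaches the target safely from every state with $V_h>C_*h$. This includes every state with $V>2C_*h$.*

**Remark 3.** Suppose that a bounded learned function $W$ satisfies $\|W-B_h[W]\|_\infty\le\eta$, and put $\varepsilon=C_*h+\eta/(1-\gamma)$. Contraction and (3) give $\|W-V\|_\infty\le\varepsilon$. Hence
$$\{V>2\varepsilon\}\subseteq\{W>\varepsilon\}\subseteq\{V>0\},$$
so the learned set $\{W>\varepsilon\}$ is conservative for the differential game.

For tabular computation, let $I$ denote multilinear interpolation on the grid $\Delta\mathbb Z^n$. The map $W\mapsto B_h[IW]$, restricted to the grid, is a monotone $\gamma$-contraction. Let $V_{h,\Delta}$ be its fixed point.

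**Theorem 6.** *Assume the sliding condition and $\beta\ge L$. At every grid point,*
$$|V_{h,\Delta}-V|\le C_*h+L_0\Delta\sqrt{n/(8\beta h)} .$$
*The choice $h=\Delta^{2/3}$ gives error $O(\Delta^{2/3})$.*

## VI. Examples

### A. Two Actions per Player

Suppose that $|\mathcal U|=|\mathcal D|=2$, as in the experiments of [1], and that $\beta\ge L$. Then (3) gives
$$\|V_h-V\|_\infty\le(36ML_0+\beta M_0)h .$$
This holds in every state dimension, however the two inputs are coupled.

### B. A Disturbance That Rotates with the Control

Let $f=du$, where $u$ ranges over the unit circle and $d\in\{-1,1\}$. Take $r\equiv-1$ and $c=-\min\{1,|x|\}$. This is the game of [16], [17]. Lemma 4 below gives $V(0)=0$. In discrete time, the disturbance chooses the sign with $\langle x_k,d_ku_k\rangle\ge0$, so that $|x_k|\ge h\sqrt k$. The error is at least $e^{-2\beta}\sqrt h$ for $h\le1$.

Now thicken the segment $[-u,u]$ in two ways.

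- If it becomes an ellipse with semi-axes $1$ and $\varepsilon$, Proposition 1(c) gives first order for every fixed $\varepsilon>0$.
- If it becomes $[-u,u]+\varepsilon\mathbb B$, the sliding condition fails. A common convex set would need an edge of length at least $2$ in every direction. By Theorem 3, some game with these shapes is not of first order.

Smooth, full-dimensional velocity sets are therefore not enough.

## VII. Conclusion

We compared the discounted reach-avoid game of [1] with the differential game that it discretizes. For bounded Lipschitz data and $\beta\ge L$, the error is $O(h)$ under the sliding condition, and in particular for every finite control set. For families of smooth shapes, this condition is necessary and sufficient for first order in all games built from their translates. We have not determined the rate of each individual game that violates the condition, nor whether smoothness can be dropped from Theorem 3.

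## Appendix

**Proof of Proposition 1.**

(a) Take $S(x)=\sum_{u\in\mathcal U}K(x,u)$.

(b) Let $G_i(x)=\operatorname{co}g_i(x,\mathcal D_i)$ and $S(x)=\sum_i\big(G_i(x)+(-G_i(x))\big)$. This map is bounded and Lipschitz. We have $K=a+\sum_i\lambda_iG_i$, and $\lambda_iG_i$ is a summand of $G_i$ or of $-G_i$.

(c) At a unit vector $p$, the Hessian of $|G^\top p|$ annihilates $p$ and is at most $GG^\top/|G^\top p|$. It is therefore at most $(s_1^2/s_0)(I-pp^\top)$, which is the Hessian of $(s_1^2/s_0)|p|$. Take $S=(s_1^2/s_0)\mathbb B$. When $n=1$, this interval contains $G\mathcal D$, which suffices. ∎

**Lemma 1.** *Let $F\subseteq\mathbb R^n$ be nonempty. Suppose that $\nu\ge n$, or that $F$ is a union of at most $\nu+1$ convex sets. Then $(\nu+1)\operatorname{co}F=F+\nu\operatorname{co}F$.*

*Proof.* In either case, a point of the left side can be written as $\sum_{i=0}^{\nu}t_ia_i$, with $a_i\in F$, $t_i\ge0$ and $\sum_it_i=\nu+1$. In the first case this is Carathéodory's theorem. Some $t_i$ is at least $1$, and subtracting that $a_i$ leaves a point of $\nu\operatorname{co}F$. The reverse inclusion follows from convexity. ∎

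**Lemma 2.** *Fix $x$, and let $G$ be a compact convex set that meets $K(x,u)$ for every $u$. For every $\varepsilon>0$ there is a non-anticipative response on $[0,h)$ under which $\frac1h\int_0^hf(x,u(t),d(t))\,dt$ is within $\varepsilon$ of $G$ for every control.*

*Proof.* Divide the interval into $m$ pieces of length $\tau$. Let $g_i$ be the point of $i\tau G$ nearest to $\int_0^{i\tau}f$, and let $e_i=\int_0^{i\tau}f-g_i$. On the next piece, answer $u(t)$ by a Borel selection of $\arg\min_d\langle e_i,f(x,u(t),d)\rangle$. Such a selection exists by continuity and compactness.

Let $g$ maximize $\langle e_i,\cdot\rangle$ over $G$. Since $G$ meets every $K(x,u)$, we have $\langle e_i,f-g\rangle\le0$ throughout the piece. Also $g_i+\tau g\in(i+1)\tau G$. With $R=M+\max_G|\cdot|$, this gives
$$|e_{i+1}|^2\le\Big|e_i+\int_{i\tau}^{(i+1)\tau}(f-g)\Big|^2\le|e_i|^2+R^2\tau^2 .$$
Thus $|e_m|/h\le R/\sqrt m$, and we take $m$ large. ∎

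**Lemma 3.** *Let $y$ and $\mathbf x$ solve (1) and (2) from the same state. Write $y_k=y(kh)$ and $v_k=f(x_k,u_k,d_k)$. Suppose that vectors $w_k$ satisfy, for all $k$,*
$$|y_{k+1}-y_k-hw_k|\le Lh\big(|y_k-x_k|+Mh\big),\tag{4}$$
$$\Big|h\sum_{j<k}(v_j-w_j)\Big|\le\theta(1+Lkh).\tag{5}$$
*Then $y$ and $\mathbf x$ are $(2\theta+Mh)$-close.*

*Proof.* Put $E_k=|y_k-x_k|+\theta+Mh$. Summing (4) and using (5) gives
$$E_k\le2\theta+Mh+Lh\sum_{j<k}E_j .$$
Hence $E_k\le(2\theta+Mh)(1+Lh)^k$. For $t\in[kh,(k+1)h)$ we have $|y(t)-x_k|\le E_k$. ∎

**Proof of Theorem 1.** Assume first the sliding condition, and put $Z=2(\nu+1)\kappa M$. In both parts we construct $w_k$ satisfying (4), together with vectors $z_k$ such that
$$|z_k|\le Z,\qquad\big|v_k-w_k-(z_{k+1}-z_k)\big|\le ZLh.\tag{6}$$
Telescoping gives (5) with $\theta=2Zh$. Lemma 3 then applies, and $4Z+M\le9(\nu+1)\kappa M$. All choices below are made by fixed rules.

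*(a)* Write $S(x)=K(x,u)+A(x,u)$. The support function of $A(x,u)$ is $\sigma_{S(x)}-\sigma_{K(x,u)}$. So $A(x,u)$ is continuous in $u$, lies in $2\kappa M\mathbb B$, and is $2\kappa L$-Lipschitz in $x$. The compact convex set
$$\bar A(x)=\operatorname{co}\bigcup_uA(x,u)$$
satisfies the same two bounds.

At time $kh$, the strategy $\phi$ stores a discrete state $x_k$ and vectors $b_k\in S(x_k)$ and $s_k\in\nu\bar A(x_k)$. The initial $b_0,s_0$ are arbitrary.

Since $b_k\in K(x_k,u)+A(x_k,u)$, the set $b_k-\bar A(x_k)$ meets every $K(x_k,u)$. By Lemma 2, the disturbance can respond on $[kh,(k+1)h)$ so that
$$w_k:=\frac1h\int_{kh}^{(k+1)h}f(x_k,u(t),d(t))\,dt$$
is within $LMh$ of $b_k-\bar a_k$, for some $\bar a_k\in\bar A(x_k)$. The Lipschitz bound on $f$ gives (4).

At the end of the interval, Lemma 1 provides a control $u_k$ and a decomposition
$$s_k+\bar a_k=a_k+s_k',\qquad a_k\in A(x_k,u_k),\quad s_k'\in\nu\bar A(x_k).$$
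Submit $u_k$ to $\phi_h$. Its answer $d_k$ determines $v_k$ and $x_{k+1}$. Whatever the answer is,
$$b_k':=v_k+a_k\in K(x_k,u_k)+A(x_k,u_k)=S(x_k).$$
Let $b_{k+1}$ and $s_{k+1}$ be the points of $S(x_{k+1})$ and $\nu\bar A(x_{k+1})$ nearest to $b_k'$ and $s_k'$. Since $|x_{k+1}-x_k|\le Mh$, these two corrections have total length at most $(2\nu+1)\kappa LMh$. Moreover,
$$(b_k'+s_k')-(b_k+s_k)=v_k-(b_k-\bar a_k).$$
Thus (6) holds for $z_k=b_k+s_k$. The stored data depend only on past controls, so $\phi$ is non-anticipative. By construction, $\mathbf x$ is played against $\phi_h$.

*(b)* Given a control sequence, hold each $u_k$ for one step and let $y$ be the trajectory against $\phi$. Define $d_k$ by steps 2–4 of Algorithm 1. The restriction of $y$ to $[0,(k+1)h]$ depends only on $u_0,\dots,u_k$, so this rule is non-anticipative.

To see that step 3 is feasible, write $F=f(x_k,u_k,\mathcal D)$, $K=\operatorname{co}F$ and $S(x_k)=K+A$. By Lemma 1,
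$$s_k+w_k\in(\nu+1)K+\nu A=F+\nu S(x_k).$$
The average of $f(x_k,u_k,d(t))$ over the step lies in $K$. It is within $L(|y_k-x_k|+Mh)$ of $(y_{k+1}-y_k)/h$, so the nearest point $w_k$ satisfies (4). Finally, $v_k-w_k=s_k-s_k'$ and $|s_{k+1}-s_k'|\le\nu\kappa LMh$. Thus (6) holds for $z_k=-s_k$.

*The general case.* Define $w_k$ as in the corresponding part above, and put $e_k=\sum_{j<k}(w_j-v_j)$.

- In (a), answer $u(t)$ by a Borel minimizer of $\langle e_k,f(x_k,u(t),\cdot)\rangle$. Submit a control $u_k$ maximizing $\min_d\langle e_k,f(x_k,\cdot,d)\rangle$.
- In (b), let $d_k$ maximize $\langle e_k,f(x_k,u_k,\cdot)\rangle$.

In both cases $\langle e_k,w_k-v_k\rangle\le0$, so $|e_k|^2\le4M^2k$. Since $2\sqrt{Lkh}\le1+Lkh$, inequality (5) holds with $\theta=M\sqrt{h/L}$. ∎

**Proof of Theorem 2.** Let $y$ and $\mathbf x$ be $\delta$-close. For $q\in\{r,c\}$ and $k=\lfloor t/h\rfloor$,
$$\begin{aligned}|e^{-\beta t}q(y(t))-\gamma^kq(x_k)|&\le e^{-\beta t}\min\{2M_0,\ L_0\delta e^{Lt}\}+\beta M_0h\\&\le(2M_0)^{1-\alpha}(L_0\delta)^\alpha+\beta M_0h ,\end{aligned}$$
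because $\alpha L\le\beta$. Suprema and minima preserve a uniform bound, so $|J(y)-J_h(\mathbf x)|$ is at most the same quantity. Theorem 1(a) now bounds $V-V_h$, and Theorem 1(b) bounds $V_h-V$. ∎

In the lower bounds, the controller uses sample-and-hold feedback against a given strategy $\phi$. This defines a control recursively, because the state at a sampling time depends only on the earlier control.

**Lemma 4.** *Let $r\equiv-1$ and $c=-\min\{1,\operatorname{dist}(\cdot,\Gamma)\}$, where $\Gamma$ is a closed convex cone.*

*(a) $J(y)=\inf_te^{-\beta t}c(y(t))$ and $J_h(\mathbf x)=\inf_k\gamma^kc(x_k)$.*

*(b) Suppose that $f$ does not depend on the state. Suppose also that for each $p$ in the polar cone of $\Gamma$, some $u$ satisfies $\langle p,f(u,d)\rangle\le0$ for all $d$. Then $V(0)=0$.*

*Proof.* (a) For $s\ge t$ we have $e^{-\beta s}c\ge-e^{-\beta t}$. So each term in the supremum defining $J$ is at most the stated infimum. The terms converge to that infimum as $t\to\infty$. The discrete case is identical.

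(b) Sample with period $\tau$. At each sample, let $p$ be the state minus its projection on $\Gamma$. This vector lies in the polar cone, and we hold the corresponding control. The squared distance to $\Gamma$ grows by at most $M^2\tau^2$ during each period. Hence $\operatorname{dist}(y(t),\Gamma)^2\le M^2\tau(t+\tau)$. Use (a) and let $\tau\to0$. ∎

**Proof of Proposition 2.** Take $f=L\operatorname{sat}(x)+u+d$, where $u,d\in\{-1,1\}$ and $\operatorname{sat}$ clips to $[-1,1]$. Use the costs of Lemma 4 with $\Gamma=\{0\}$.

In continuous time, sample with period $\tau$. Hold $u=-1$ if $y\ge0$ at the sample, and $u=1$ otherwise. During the period starting at $i\tau$,
$$|y(t)|\le\max\{e^{L\tau}|y(i\tau)|,\ M\tau\}.$$
Thus $|y(t)|\le M\tau e^{Lt}$ and $J\ge-(M\tau)^{\beta/L}$. It follows that $V(0)=0$.

In discrete time, let $d_0=u_0$, and afterwards let $d_k=\operatorname{sign}x_k$. Then $|x_1|=2h$, and $|x_{k+1}|\ge(1+Lh)|x_k|$ while $|x_k|\le1$. So $|x_k|\ge1$ for some $k$ with $kh\le L^{-1}\log(1/h)+O(1)$. Lemma 4(a) gives the claim. ∎

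**Proof of Theorem 3.** Statement (a) implies (b) by Theorem 2. We assume that (a) fails and construct the game.

*Step 1: curvature measures.* For a compact convex $K$, the distributional Hessian $D^2\sigma_K$ is a Radon measure with positive semidefinite matrix values. For Borel $X\subseteq\mathbb S$, put
$$\mu_K(X)=D^2\sigma_K\big(\{tp:p\in X,\ 0<t\le1\}\big).$$
By homogeneity, $D^2\sigma_K=d(t^{n-1})\otimes\mu_K$ in polar coordinates away from the origin. We use three consequences.

- (P1) $\mu_{K+K'}=\mu_K+\mu_{K'}$.
- (P2) On an open $O\subseteq\mathbb S$, we have $\mu_S\succeq\mu_K$ if and only if $\sigma_S-\sigma_K$ is locally convex on the open cone over $O$. For $O=\mathbb S$, this says that $K$ is a summand of $S$. Indeed, since $n\ge2$, convexity along segments that miss the origin extends to all segments by continuity.
- (P3) For a fixed measure $\mu$, the inequality $\mu_S\succeq\mu$ is preserved under Hausdorff limits of $S$, because the Hessians converge as distributions.

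A *pattern in $X$* is a finite sum $\pi=\sum_i1_{X_i}\mu_{K_{\psi_i}}$, with pairwise disjoint Borel pieces $X_i\subseteq X$. Its *cost* is the infimum of the radii $R$ for which some compact convex $S\subseteq R\mathbb B$ satisfies $\mu_S\succeq\pi$. Let $\rho(X)$ be the supremum of the costs of patterns in $X$.

By (P1), $\rho$ is finitely subadditive. A single point has $\rho\le\max|g|$. Moreover, the supremum defining $\rho$ is unchanged if the pieces are required to be compact. To see this, exhaust the pieces in measure by increasing compact subsets, and apply Blaschke's selection theorem and (P3).

*Step 2: $\rho(\mathbb S)=\infty$.* Suppose otherwise, and fix $\psi_1,\dots,\psi_m$. Let $P_i(p)\succeq0$ be Borel densities of $\mu_{K_{\psi_i}}$ with respect to $\sum_i\operatorname{tr}\mu_{K_{\psi_i}}$.

For each $p$ there is an index set $I(p)$ of size at most $n^2$ such that
$$P_i(p)\preceq\sum_{j\in I(p)}P_j(p)\qquad\text{for all }i.\tag{7}$$
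Indeed, choose among the $P_i(p)$ a basis of their span with maximal volume. By Cramer's rule, every $P_i(p)$ has coefficients in $[-1,1]$ in this basis. Positive semidefiniteness then gives (7).

Taking the first index set that satisfies (7), in a fixed order, makes $I$ Borel. For $l\le n^2$, form the pattern that uses at $p$ the $l$-th element of $I(p)$, when there is one. Each of these patterns is dominated by $\mu_{S_l}$ for some $S_l\subseteq(\rho(\mathbb S)+1)\mathbb B$. By (7), (P1) and (P2), every $K_{\psi_i}$ is a summand of $\sum_lS_l$.

The radius of this sum is bounded independently of $m$. Let the finite sets increase to a dense subset of $\Psi$, and take a Blaschke limit $S$. Convexity of $\sigma_S-\sigma_{K_\psi}$ passes to the limit, first on the dense subset and then on all of $\Psi$. This gives (a), a contradiction.

*Step 3: the game.* By compactness and subadditivity, some $p_0\in\mathbb S$ has $\rho=\infty$ on every neighborhood. The same holds on every punctured neighborhood. Choose successively patterns $\pi_1,\pi_2,\dots$ with compact pieces and with the cost of $\pi_k$ greater than $k$. Place them in punctured neighborhoods that shrink to $p_0$ and avoid all earlier pieces.

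List all the nonempty pieces as $X_j$, with associated parameters $\psi_j$. Each $X_j$ has positive distance from the union of the others. So the $X_j$ have pairwise disjoint open neighborhoods $O_j$.

Let $\mathcal U$ consist of the triples $(\psi,q,a)\in\Psi\times\mathbb S\times\mathbb R^n$ such that
$$a\in K_\psi,\qquad\langle q,a\rangle=\sigma_{K_\psi}(q),\qquad\psi=\psi_j\ \text{ whenever }q\in O_j .$$
This set is compact because the $O_j$ are open. Define
$$f\big((\psi,q,a),d\big)=g(\psi,d)-a .$$
Since $f$ does not depend on the state, we may take $L=\beta$. Use the costs of Lemma 4 with $\Gamma=\{0\}$. Every $q\in\mathbb S$ occurs in some control, and that control has $\langle q,f\rangle\le0$ for all $d$. Hence $V(0)=0$.

*Step 4: the discrete value.* Write $x_k=h\xi_k$ and fix $R>0$. Define decreasing compact sets by $E_0=R\mathbb B$ and
$$E_{m+1}=\{\xi\in E_0:\ \xi+f(u,\mathcal D)\subseteq E_m\text{ for some }u\}.$$
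Suppose that $E=\bigcap_mE_m$ is nonempty, and let $S=\operatorname{co}E$. By compactness of $\mathcal U$, each $\xi\in E$ has a control with $\xi+f(u,\mathcal D)\subseteq E$.

Take $p\in O_j$, a point $\xi\in E$ maximizing $\langle p,\cdot\rangle$, and such a control $(\psi,q,a)$. Then $\xi-a+K_\psi\subseteq S$. Therefore $p$ is an outer normal of $K_\psi$ at $a$. Smoothness forces $p=q$, so $\psi=\psi_j$. It follows that
$$\sigma_S-\sigma_{K_{\psi_j}}\ge\langle\,\cdot\,,\xi-a\rangle,\qquad\text{with equality at }p .$$
Thus $\sigma_S-\sigma_{K_{\psi_j}}$ has a supporting linear function at every point of the cone over $O_j$. It is therefore locally convex there. By (P2), $\mu_S\succeq\pi_k$ for every $k$. This contradicts the cost of $\pi_k$ when $k>R$.

So $E$ is empty, and $0\notin E_m$ for some $m$ independent of $h$. The disturbance can then force $|\xi_k|>R$ for some $k\le m$. Hence $V_h(0)\le-\gamma^m\min\{1,Rh\}$, and $\liminf_{h\to0}|V_h(0)|/h\ge R$. Since $R$ was arbitrary, the proof is complete. ∎

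**Proof of Theorem 4.**

*Upper bounds.* In (a), Theorem 2 gives both $28Nh$ and $4\sqrt h$.

In (b), restrict the controls to a largest $\varepsilon$-separated set. Replacing each control value by a nearest point of this set changes $f$ by at most $\varepsilon$. With the same disturbance, trajectories change by at most $\varepsilon e^t$ and payoffs by at most $\varepsilon$. Composing strategies with this Borel replacement shows that the restriction lowers each of $V$ and $V_h$ by an amount in $[0,\varepsilon]$. The error is therefore at most $\varepsilon+28hN(\varepsilon)$.

*A family of games.* Let $m\ge1$ be an integer and let $\varepsilon>0$, with $m^2h\le1$ and $m\varepsilon\le\frac12$. Take $\mathcal D=\{-1,1\}$ and $2m+3$ controls with velocities
$$f^0_j(d)=\big(d,\ \varepsilon jd+\tfrac\varepsilon2\big)\quad(|j|\le m),\qquad f^0_\pm=\big(\mp1,\ -\varepsilon(m+\tfrac12)\big).$$
Put $f=\eta f^0$ with $0<\eta\le\frac12$, so that $|f|\le1$. Use the costs of Lemma 4 with $\Gamma=\{0\}\times[0,\infty)$.

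We check the hypothesis of Lemma 4(b). For $p=(s,-1)$, the control $j$ works when $|s-\varepsilon j|\le\varepsilon/2$. The control $\pm$ works when $\pm s\ge\varepsilon(m+\frac12)$, and also for $p=(\pm1,0)$. Hence $V(0)=0$.

In discrete time, write the state as $\eta h(\xi_1,\xi_2)$, and put $\Phi=\xi_2-\varepsilon\xi_1^2$. Under control $j$, the change in $\Phi$ is
$$\varepsilon(j-2\xi_1)d-\varepsilon/2 .$$
The disturbance can make this at most $-\varepsilon/2$. Under control $\pm$, the change is at most $-3\varepsilon/2$ whenever $|\xi_1|\le m/2$.

Let $k_0=\lceil1/h\rceil$. Either $|\xi_1|>m/2$ at some step up to $k_0$, or at step $k_0$
$$\xi_2\le\frac{\varepsilon m^2}4-\frac{\varepsilon k_0}2\le-\frac{\varepsilon}{4h}.$$
Since $k_0h\le2$, we conclude that
$$V_h(0)\le-e^{-2}\eta\min\{mh/2,\ \varepsilon/4\}.\tag{8}$$

*Lower bound in (a).* Take $\eta=\frac12$, $m=\min\{\lfloor(N-3)/2\rfloor,\lfloor h^{-1/2}\rfloor\}$ and $\varepsilon=1/(2m)$. The minimum in (8) is at least $mh/8$, and $mh\ge\frac16\min\{Nh,\sqrt h\}$.

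*Lower bound in (b).* Since $N(\varepsilon)\le1+1/\varepsilon$, we have $\omega(h)\le3\sqrt h$ for $h\le1$. Since $\mathcal U$ is infinite, $N(\varepsilon)\to\infty$ as $\varepsilon\to0$, and so $\omega(h)/h\to\infty$.

Take $\varepsilon=\omega(h)/2$ and $m=\lfloor\varepsilon/(6h)\rfloor$. The definition of $\omega$ gives $N(\varepsilon)\ge\varepsilon/h$. For small $h$,
$$m\ge\max\{1,\ \varepsilon/(12h)\},\qquad2m+1\le N(\varepsilon)/2,\qquad m^2h\le1,\qquad m\varepsilon\le\tfrac12 .$$
Fix five points of $\mathcal U$, independently of $h$. At least half of a largest $\varepsilon$-separated set lies weakly on one side of the middle point. Assign the controls $j=-m,\dots,m$, in increasing order, to points of this half. Assign the controls $\pm$ to the two fixed points on the other side.

On the resulting set $\mathcal U_0$, the map $f^0$ is $\Lambda$-Lipschitz in $u$, where $\Lambda\ge1$ depends only on the five points. Extend it by linear interpolation, constantly beyond the extreme points of $\mathcal U_0$. Then subtract $2\Lambda\operatorname{dist}(u,\mathcal U_0)$ from its second component. With $\eta=1/(4\Lambda)$, the game is normalized and 1-Lipschitz in $u$. The original controls remain available, so $V(0)=0$.

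Let the disturbance answer $u$ as it would answer a nearest point of $\mathcal U_0$. On the strip $|\xi_1|\le m/2+1$ we have $|\nabla\Phi|\le2$. The subtracted term therefore cancels any increase of $\Phi$ caused by interpolation. So (8) still holds, and its minimum is at least $\varepsilon/24=\omega(h)/48$.

*Part (c).* The finite case follows from (3). If $\mathcal U$ is infinite, some coordinate takes infinitely many values on it. After translation and scaling, this coordinate is a 1-Lipschitz map onto an infinite compact subset of $[0,1]$. Compose the games from (b) with this map. The same argument gives an error bounded below by a constant times the function $\omega(h)$ of that subset, and $\omega(h)/h\to\infty$. ∎

**Proof of Theorem 5.** The function $V_h$ is a uniform limit of continuous Bellman iterates. It is therefore continuous, and step 1 has a maximizer. The proof of Theorem 1(b) applies to any measurable disturbance. It shows that step 3 is feasible and that $y$ and $\mathbf x$ are $\delta$-close. As in Theorem 2, $J(y)\ge J_h(\mathbf x)-C_*h$.

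It remains to show that $J_h(\mathbf x)\ge V_h(x_0)$. Let $m_k=\min_{j<k}\gamma^jc(x_j)$, with $m_0=+\infty$, and put
$$P_k=\min\{m_{k+1},\gamma^kr(x_k)\},\qquad T_k=\min\{m_k,\gamma^kV_h(x_k)\}.$$
The Bellman equation and the choice of $u_k$ give $T_k\le\max\{P_k,T_{k+1}\}$. Also $T_k\le P_k+2M_0\gamma^k$. Therefore $V_h(x_0)=T_0\le\sup_jP_j+2M_0\gamma^k$ for every $k$. Let $k\to\infty$, and note that $\sup_jP_j=J_h(\mathbf x)$. The second inequality of the theorem follows from (3). ∎

**Proof of Theorem 6.** We use a standard doubling of variables. Put $a^2=n\Delta^2/(8\beta h)$. Consider bounded functions $W$ on the grid and $U$ on $\mathbb R^n$ such that
$$|W(x)-U(y)|\le L_0\sqrt{|x-y|^2+a^2}\tag{9}$$
for all grid points $x$ and all $y$. We claim that the two backups preserve (9).

Fix $u$ and $d$, and let $x',y'$ be the Euler successors of $x,y$. Then $\gamma|x'-y'|\le|x-y|$. Multilinear interpolation gives $IW(x')=\mathbb EW(X)$ for a random grid point $X$ with $\mathbb EX=x'$ and $\mathbb E|X-x'|^2\le n\Delta^2/4$. By Jensen's inequality and $\gamma^{-2}-1\ge2\beta h$,
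$$\gamma|IW(x')-U(y')|\le\gamma L_0\sqrt{|x'-y'|^2+\tfrac{n\Delta^2}4+a^2}\le L_0\sqrt{|x-y|^2+a^2}.$$
The differences in $r$ and $c$ obey the same bound. Suprema and infima preserve it, which proves the claim.

Iterating from $W=U=0$, we obtain (9) for the fixed points $V_{h,\Delta}$ and $V_h$. Set $y=x$ and add (3). ∎
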